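# Loss of Significance and the Lyapunov Exponent for Maps on the Interval: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orbits of a twice continuously differentiable map of a compact interval can be computed with guaranteed relative accuracy by running error analysis in arbitrary-precision arithmetic. Spandl bounded the number of bits this takes per iteration from below in terms of the Lyapunov exponent $\lambda$, and from above in terms of a truncated exponent $\overline\lambda\ge\lambda$. The bounds concern orbits that avoid zero and approach it at most subexponentially. For such orbits, with $\lambda$ finite, a short induction is shown to give more: the rate equals $\max(0,\lambda)/\ln 2$ at every output accuracy. Spandl's optimality theorem, which assumes $\overline\lambda=\lambda$ and concerns algorithms that see only the rounded initial value, also receives a short proof.

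*Keywords:* interval maps, Lyapunov exponent, running error analysis

*MSC:* 37M05, 65P20

## 1. Introduction

Let $f:D\to D$ be a $C^2$ map of a compact interval, and let $x_n=f^n(x)$ be the orbit of a rational point $x\in D$. Iteration may amplify rounding errors, so the floating-point precision needed to certify $x_0,\dots,x_N$ to relative accuracy $10^{-p}$ may grow with $N$. For the logistic map, this growth was studied by Müller [8] and Blanck [3]. Related estimates for differential equations appear in [12], and for expanding circle maps in [6].

A general theorem is due to Spandl [10]. He analyzed an algorithm based on running error analysis [5], together with its *loss of significance rate* $\sigma(x)$. This is the number of bits needed per iteration as first $N$ and then $p$ tend to infinity. To state his result, put
$$
a_n=|f'(x_n)|,\qquad A_n=a_0\cdots a_{n-1},\qquad A_0=1 .
$$
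The Lyapunov exponent, if it exists, and its truncated versions are
$$
\lambda(x)=\lim_{n\to\infty}\frac{\ln A_n}{n},\qquad
\overline\lambda_\alpha(x)=\limsup_{n\to\infty}\frac1n\sum_{k<n}\ln\max(a_k,\alpha),\qquad
\overline\lambda(x)=\lim_{\alpha\downarrow0}\overline\lambda_\alpha(x).
$$
Clearly $\lambda(x)\le\overline\lambda(x)$. Suppose that $\lambda(x)$ exists, that no $x_n$ vanishes, and that $\ln|x_n|=o(n)$. The main result of [10] (Theorems 3.1 and 3.2, combined in Corollary 3.3) is
$$
\frac{\max(0,\lambda(x))}{\ln2}\le\sigma(x)\le\frac{\max(0,\overline\lambda(x))}{\ln2}. \tag{1}
$$
A second result, Theorem 3.3 there, says that the algorithm is optimal if $\overline\lambda(x)=\lambda(x)$.

The work lies in the upper bound. The proof in [10], to which the extended abstract [11] also refers, expands the error into a sum of products and follows the starting index of the largest product. It splits into two cases, according to whether this index stays bounded. Small derivatives are controlled by a lemma on truncated logarithms and by taking $p$ large.

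The present proof replaces these steps by two observations. First, if $\lambda(x)$ is finite, then $\ln a_n=\ln A_{n+1}-\ln A_n=o(n)$. The derivatives are therefore never exponentially small, and no truncation is needed. Second, the error can be compared step by step with one sequence, a multiple of $q^nA_n$ for a suitable $q>1$. Under the hypotheses of (1), with $\lambda(x)$ finite, this gives
$$
\sigma(x)=\frac{\max(0,\lambda(x))}{\ln2}. \tag{2}
$$
Formula (2) was suggested for the logistic map by the experiments in [10, Section 2.6].

The idea of absorbing subexponential factors and a quadratic remainder into a small change of exponent is classical. It comes from Lyapunov's stability theory for regular systems and from Pesin theory [2]. A close relative in one dimension is the theorem of Koçak and Palmer [7] that an orbit of a $C^2$ map with negative exponent is stable. The contribution here is to apply this idea to the running error bound.

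Section 2 gives an orbit for which (2) is sharper than (1). Section 3 specifies the algorithm, proves (2), and then proves the optimality theorem. No result of [10] is used in these proofs.

## 2. An orbit of the logistic equation

Take $f(x)=4x(1-x)$ on $[0,1]$ and $x_0=\sin^2(\pi\omega)$, where $\omega=\sum_{k\ge1}2^{-k^2}$. Orbits of this kind, with long stays near $0$, are also used in [4, Section 3].

Here $x_n=\sin^2(\pi2^n\omega)$. For $(k-1)^2\le n<k^2$, the fractional part of $2^n\omega$ lies between $2^{n-k^2}$ and $\frac54\,2^{n-k^2}\le\frac58$. So $x_n$ equals $4^{n-k^2}$ up to bounded factors, and $\ln x_n=O(\sqrt n)$. The identity $f'(x)^2=16(1-f(x))$ gives
$$
a_n=2\sqrt{x_{n+2}/x_{n+1}},\qquad A_n=2^n\sqrt{x_{n+1}/x_1},
$$
hence $\lambda(x_0)=\ln2$. On the other hand, only $O(\sqrt N)$ of the first $N$ iterates lie outside any given neighborhood of $0$. Since $f'(0)=4$, it follows that $\overline\lambda(x_0)=\ln4$.

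The computable change of variable $y=x/x_0$ makes the initial value rational and preserves the numbers $a_n$. For the rescaled system, (1) gives $1\le\sigma\le2$, whereas (2) gives $\sigma=1$. The derivatives along this orbit fall below every fixed threshold, but they still satisfy $\ln a_n=o(n)$.

## 3. The general algorithm and its complexity

Throughout, $D$ is a compact interval of positive length, $f:D\to D$ is $C^2$, and $x\in\mathbb Q\cap D$. Computability assumptions on $f$ and $f'$ are needed to run the algorithm, but play no part in the estimates.

### 3.1. Specifying the algorithm

For $m\ge1$, let $rd(y,m)$ be a number nearest to $y$ among the binary floating-point numbers with an $m$-bit significand and unrestricted exponent. The error is at most half a unit in the last place, so
$$
|rd(y,m)-y|\le2^{-m}\min\bigl(|y|,|rd(y,m)|\bigr). \tag{3}
$$
At precision $m$, the algorithm of [10] produces values $\hat x_n$ and error bounds $\overline e_n$ by the recursion
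$$
\begin{aligned}
\hat x_0&=rd(x,m), &\qquad \hat x_{n+1}&=rd(f(\hat x_n),m),\\
\overline e_0&=2^{-m}|\hat x_0|, &\qquad \overline e_{n+1}&=\overline L_n\overline e_n+2^{-m}|\hat x_{n+1}|.
\end{aligned} \tag{4}
$$
Should rounding move $\hat x_n$ out of $D$, the map is evaluated at the nearest endpoint. The number $\overline L_n$ is a computed local Lipschitz bound satisfying
$$
L_n\le\overline L_n\le L_n+C_0\overline e_n,\qquad
L_n=\sup\{|f'(y)|:y\in D,\ |y-\hat x_n|\le\overline e_n\}, \tag{5}
$$
with a constant $C_0\ge0$ independent of $n$ and $m$. The upper inequality is equivalent to the accuracy of $\overline L_n$ used in the proof of [10, Theorem 3.2]. It can be met by evaluating $|f'(\hat x_n)|$ to within $\overline e_n$ and adding $(1+\max|f''|)\overline e_n$. As in [10], the recursion for $\overline e_n$ is analyzed exactly as written.

Given $N\in\mathbb N$ and $p\in\mathbb Z$, the algorithm tries $m=1,2,\dots$ until the test
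$$
\overline e_n\le\frac{10^{-p}}{1+10^{-p}}\,|\hat x_n| \tag{6}
$$
is passed for all $n\le N$.

### 3.2. Correctness and one-step estimates

Put $M=2\max_{y\in D}|y|$ and $C=1+C_0+2\max|f''|$.

**Lemma 3.1.** *For all $m$ and $n$, one has $|\hat x_n-x_n|\le\overline e_n$, and*
$$
2^{-m-1}|x|\le\overline e_0\le2^{-m}M,\qquad
a_n\overline e_n\le\overline e_{n+1}\le(a_n+C\overline e_n)\overline e_n+2^{-m}M. \tag{7}
$$
*Test (6) is passed if $(2+10^p)\overline e_n\le|x_n|$. Whenever it is passed, $\overline e_n\le M$ and $|\hat x_n-x_n|\le10^{-p}|x_n|$.*

*Proof.* By (3), $|\hat x_n|\le M$, $|\hat x_0|\ge|x|/2$ and $|\hat x_0-x|\le\overline e_0$. If $|\hat x_n-x_n|\le\overline e_n$, the mean value theorem and (3) give
$$
|\hat x_{n+1}-x_{n+1}|\le L_n\overline e_n+2^{-m}|\hat x_{n+1}|\le\overline e_{n+1}.
$$
This proves the enclosure. The interval defining $L_n$ thus contains $x_n$ and has length at most $2\overline e_n$. Hence $a_n\le\overline L_n\le a_n+C\overline e_n$, and (7) follows. Finally, (6) reads $(1+10^p)\overline e_n\le|\hat x_n|$, and $|\hat x_n|$ differs from $|x_n|$ by at most $\overline e_n$. This gives the remaining assertions. ∎

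### 3.3. Computational complexity

**Definition 3.1.** Let $m_{min}(x,N,p)$ be the least $m\ge1$ for which (6) holds for all $n\le N$. Set
$$
\sigma(x,p)=\limsup_{N\to\infty}\frac{m_{min}(x,N,p)}N,\qquad
\sigma(x)=\lim_{p\to\infty}\sigma(x,p).
$$

Since errors are measured relative to $|x_n|$, the orbit must not approach $0$ too quickly. As $D$ is bounded, the following is equivalent to the condition in [10, Assumption 3.1].

**Assumption 3.1.** No $x_n$ is zero, and $\ln|x_n|=o(n)$.

**Theorem 3.1.** *Let Assumption 3.1 hold, and let $\lambda=\lambda(x)$ exist as a real number. Then, for every $p\in\mathbb Z$,*
$$
\lim_{N\to\infty}\frac{m_{min}(x,N,p)}{N}=\frac{\max(0,\lambda)}{\ln2}.
$$

*Proof. Upper bound.* Fix $s>\max(0,\lambda)$ and choose $\theta>0$ with $0<\lambda+\ln(1+2\theta)<s$. For a constant $K>0$, put
$$
w_n=K(1+2\theta)^nA_n .
$$
Then $\frac1n\ln w_n$ converges to a point of $(0,s)$. Both $\ln|x_n|$ and $\ln a_n=\ln A_{n+1}-\ln A_n$ are $o(n)$, so
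$$
a_nw_n\to\infty,\qquad w_n/a_n=O(e^{sn}),\qquad w_n/|x_n|=O(e^{sn}). \tag{8}
$$
All $a_n$ are positive. One can therefore choose first $K\ge M$ and then $R\ge2$ such that, for all $n$,
$$
M\le\theta a_nw_n,\qquad
\frac{Cw_n}{\theta a_n}\le Re^{sn},\qquad
\frac{(2+10^p)w_n}{|x_n|}\le Re^{sn}. \tag{9}
$$

Let $2^m\ge Re^{sN}$. The claim is that $\overline e_n\le2^{-m}w_n$ for all $n\le N$. For $n=0$, this follows from $K\ge M$. If it holds for some $n<N$, the second inequality of (9) gives $C\overline e_n\le\theta a_n$. Then (7) and the first inequality of (9) give
$$
\overline e_{n+1}\le(1+\theta)a_n\,2^{-m}w_n+2^{-m}\theta a_nw_n=2^{-m}w_{n+1},
$$
which proves the claim.

By the third inequality of (9), $(2+10^p)\overline e_n\le|x_n|$ for all $n\le N$, so every test is passed. Thus
$$
m_{min}(x,N,p)\le\lceil(sN+\ln R)/\ln2\rceil .
$$
Divide by $N$, let $N\to\infty$, and then let $s\downarrow\max(0,\lambda)$.

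*Lower bound.* This part follows the argument of [10]. For $m=m_{min}(x,N,p)$, Lemma 3.1 gives
$$
M\ge\overline e_N\ge A_N\overline e_0\ge2^{-m-1}|x|A_N .
$$
Hence $m\ln2\ge\ln A_N-O(1)=\lambda N+o(N)$. Also $m\ge1$. ∎

**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, for every $p\in\mathbb Z$,*
$$
\frac{\max(0,\lambda(x))}{\ln2}=\sigma(x,p)=\sigma(x)\le\frac{\max(0,\overline\lambda(x))}{\ln2}.
$$

This is immediate from $\lambda(x)\le\overline\lambda(x)$. It contains Theorems 3.1 and 3.2 and Corollary 3.3 of [10], and completes the proof of the main result.

### 3.4. Optimality

The comparison with other algorithms in [10] rests on one property: initial values with the same rounding produce the same output. The next definition makes this model explicit.

**Definition 3.2.** An algorithm $\mathcal A$ *working at precision* $m$ receives $N$, $p$ and an $m$-bit floating-point number $\hat x_0$ nearest to the initial value. It has no other information about that value. It *succeeds* if its output $z_0,\dots,z_N$ satisfies
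$$
|z_n-f^n(y)|\le10^{-p}|f^n(y)|\qquad(n\le N)
$$
for every $y\in\mathbb Q\cap D$ to which $\hat x_0$ is nearest. Let $m^{\mathcal A}(x,N,p)$ be the least $m\ge1$ at which it succeeds for the initial value $x$, however a rounding tie is broken. Put
$$
\sigma^{\mathcal A}(x)=\liminf_{p\to\infty}\ \limsup_{N\to\infty}\frac{m^{\mathcal A}(x,N,p)}N .
$$

The following theorem contains [10, Theorem 3.3]. The condition $\overline\lambda(x)=\lambda(x)$ limits the effect of close approaches to critical points, much as slow recurrence does in [1].

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1, every algorithm $\mathcal A$ as in Definition 3.2 satisfies*
$$
\sigma^{\mathcal A}(x)\ge\frac{\max(0,\,2\lambda(x)-\overline\lambda(x))}{\ln2}.
$$
*In particular, $\sigma^{\mathcal A}(x)\ge\sigma(x)$ if $\overline\lambda(x)=\lambda(x)$.*

*Proof.* Write $x=u/v$ with integers $u\ne0$ and $v>0$. Within distance $|x|/2$ of $x$, the midpoints between consecutive $m$-bit numbers are integer multiples of $2^{-m-k}$, where $k\in\mathbb N$ depends only on $x$. Those different from $x$ are at distance at least $2^{-m-k}/v$ from it. So $x$ is an endpoint of an interval $J\subseteq D$ of length $c2^{-m}$ whose points have a common nearest $m$-bit number, with $c>0$ independent of $m$.

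Suppose $\mathcal A$ succeeds at precision $m$, and let $\ell_n$ be the length of $f^n(J)$. One output serves all rational points of $J$. By continuity, $\ell_n\le\rho:=10^{-p}M$ for all $n\le N$.

Fix $\alpha>0$, put $b_n=\max(a_n,\alpha)$, and take $p$ so large that $C\rho<\alpha$. The interval $f^n(J)$ has a subinterval containing $x_n$ of length $\ell_na_n/b_n\le\rho a_n/\alpha$. On this subinterval, $|f'|\ge(1-C\rho/\alpha)a_n$. The mean value theorem gives
$$
\ell_{n+1}\ge\Bigl(1-\frac{C\rho}\alpha\Bigr)\frac{a_n^2}{b_n}\,\ell_n\qquad(n<N).
$$
Multiplying these inequalities and using $\ell_0=c2^{-m}$ and $\ell_N\le\rho$ yields
$$
\ln2\cdot\liminf_{N\to\infty}\frac{m^{\mathcal A}(x,N,p)}N\ \ge\ 2\lambda(x)-\overline\lambda_\alpha(x)+\ln\Bigl(1-\frac{C\rho}\alpha\Bigr).
$$
Let $p\to\infty$ and then $\alpha\downarrow0$. Since $\sigma^{\mathcal A}(x)\ge0$, the bound follows. The last assertion follows from Theorem 3.1. ∎

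An intermediate statement in [10], Proposition 3.9, asserts $\sigma^{\mathcal A}(x)\ge\lambda(x)/\ln2$ without assuming $\overline\lambda(x)=\lambda(x)$. Its proof carries a neighborhood chosen for one $N$ over to all larger $N$, a step that is not justified there. That proposition is neither used nor claimed here.

### 3.5. Orbits without a finite exponent

The proofs in [10] treat $\lambda(x)$ as a real number, so this subsection is not needed to recover them. It shows that the upper bound in (1) also holds if $\lambda(x)$ is $-\infty$ or does not exist. The additional ingredient is a standard contraction argument, with times selected in the manner of Pliss [9].

**Proposition 3.1.** *Under Assumption 3.1, $\sigma(x,p)\le\max(0,\overline\lambda(x))/\ln2$ for every $p\in\mathbb Z$.*

*Proof.* Fix $0<\alpha<1$. Put $b_n=\max(a_n,\alpha)$, $B_n=b_0\cdots b_{n-1}$ and $\beta=\liminf\frac1n\ln B_n$. The upper estimate in (7) remains true with $b_n$ in place of $a_n$. With $b_n,B_n$ in place of $a_n,A_n$, the relations (8) hold whenever
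$$
0<\beta+\ln(1+2\theta)\qquad\text{and}\qquad\overline\lambda_\alpha(x)+\ln(1+2\theta)<s .
$$
The induction in Theorem 3.1 then gives $\sigma(x,p)\le s/\ln2$. If $\beta\ge0$ or $\beta=\overline\lambda_\alpha(x)$, such a $\theta>0$ exists for every $s>\max(0,\overline\lambda_\alpha(x))$. It therefore suffices to show that $\beta<0$ implies $\beta=\overline\lambda_\alpha(x)$, and then to let $\alpha\downarrow0$.

Suppose $\beta<0$. Choose $q>1$ such that $V_n=q^{2n}B_n$ has infimum $0$. With $r=(q-1)\alpha/C$, one has $|f'|\le qb_n$ on $U_n=D\cap[x_n-r,x_n+r]$.

Given $k$, choose $T$ with $V_T<\alpha^k$. For each $h=0,\dots,k$, take the last index $n\le T$ with $V_n\ge\alpha^h$. These $k+1$ indices are distinct because $V_{n+1}\ge\alpha V_n$. If $k$ is large, two of them, $i<j$, satisfy $|x_i-x_j|\le(1-1/q)r$. For $i\le n\le j$ one has $V_n\le V_i$, that is,
$$
\prod_{l=i}^{n-1}qb_l\le q^{-(n-i)} .
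$$
By induction on $n$, this product is a Lipschitz constant for $f^{n-i}$ on $U_i$, and $f^{n-i}(U_i)\subseteq U_n$. In particular, $f^{j-i}$ has Lipschitz constant at most $1/q$ on $U_i$. By the bound on $|x_i-x_j|$, it maps $U_i$ into itself.

The orbit therefore converges to a periodic orbit. The averages of the continuous function $\ln\max(|f'|,\alpha)$ along it converge, so $\beta=\overline\lambda_\alpha(x)$. ∎

Thus (1) also holds for $\lambda(x)=-\infty$, where the lower bound is trivial. If moreover $\overline\lambda(x)=-\infty$, then $\sigma(x)=0$, and the algorithm is trivially optimal.

## 4. Conclusions

For an orbit of a $C^2$ interval map that satisfies Assumption 3.1 and has a finite Lyapunov exponent, running error analysis needs $N\max(0,\lambda(x))/\ln2+o(N)$ bits at every fixed output accuracy. One comparison sequence absorbs both the nonlinear term and the new rounding errors, whatever the sign of the exponent. For these orbits, the truncated exponent enters only in the comparison with other algorithms. Optimality in the case $0<\lambda(x)<\overline\lambda(x)$, which lies outside [10, Theorem 3.3], is not decided here.
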